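# Exact Robustness Transfer via Distillation on Higher-Order Mixup Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap route to adversarial robustness is to let a student imitate a robust teacher on mixup examples. Awais et al. (2021) supported this method with a generalization bound and a comparison of mixup and adversarial losses. The bound is false as stated, and the comparison is proved only between Taylor approximations. Does imitation on mixtures really control the worst-case test error? We show that it does for networks with analytic activations such as Swish, for any depth, number of classes and attack radius. First, we repair the generalization bound. Second, we replace its adversarial distillation loss by the ordinary KL loss on mixtures of $q$ inputs. The resulting bound contains no adversarial example of the student and no Rademacher complexity of the student class. Finally, we determine the transfer rate over the underlying analytic class. As the dimension $d$ grows, a KL loss of $d^{-a}$, with $0<a<q$ not an integer, leaves a worst-case adversarial gap tending to exactly $M\tanh(\pi\epsilon/4\tau)^{\lceil a\rceil}$. Here $\epsilon$ is the attack radius, and $\tau$ and $M$ measure analyticity. No augmentation fixed in advance does better, and no such guarantee holds for ReLU students.

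## 1 Introduction

Adversarial training [2] solves a maximization problem at every training step. Robustness transfer tries to pay this cost only once, by training a robust teacher and passing its robustness on to students. MixACM [1] does so without generating adversarial examples. Its student matches the teacher on mixup examples [3].

The analysis of MixACM has two steps. The first [1, Theorem 4.1] asserts that, with high probability, every student $f$ has robust test error at most

$$2\cdot(\text{adversarial training loss})+\frac8\gamma\cdot(\text{adversarial distillation loss})+4\,\mathfrak R(\Psi_T)+O(n^{-1/2}). \tag{1}$$

Here $\gamma$ is a temperature, and $\Psi_T$ is the class of adversarial losses of heads placed on the teacher's features. The second step [1, Theorem 4.2] is meant to replace the adversarial losses by mixup losses.

These steps do not yet give a guarantee. The proof of (1) applies uniform convergence to classes that depend on the sample, and a memorizing student violates the conclusion (Proposition 5). The second step replaces both sides by second-order Taylor polynomials. It also needs two classes and zero training error, and its attack radius is determined by the student's parameters.

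Can the robust test error at a prescribed radius be bounded by the loss that the student actually minimizes? The difficulty is that mixtures stay in the convex hull of the data, while adversarial examples leave it. We show that mixtures of $q$ inputs determine, in a stable way, all derivatives of the teacher–student difference up to order $q-1$. Analyticity then carries this information to any radius. Our contributions are the following.

1. We prove a valid version of (1) for all continuous students (Theorem 1).
2. For analytic students, we bound the adversarial distillation loss by the mixup KL loss, with explicit constants and no discarded remainder (Theorem 2). This gives our main result, a robust test error bound that requires no attack on the student (Theorem 3).
3. We find the exact high-dimensional transfer rate. We also show that the dependence on mixing order, conditioning and smoothness cannot be removed (Theorem 4 and Proposition 5).

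## 2 Related Work

**Robustness Transfer.** Goldblum et al. [4] distill on adversarial examples. Shao et al. [5] bound the teacher–student gap by a gradient mismatch, clean losses and a local linearity measure of each model. That measure is itself a maximum over the perturbation ball. Lee and Chung [6] analyze adversarial distillation in a signal–noise patch model. The risk bound of Li et al. [7] concerns the perturbed inputs selected during training. Our bound covers the whole perturbation ball, assumes no data model, and evaluates the student only on mixtures.

**Distillation and Generalization.** Hsu et al. [8] bound the clean error of a network through a simpler one. Their bound contains the Rademacher complexity of the larger class and the density ratio between the data and the augmentation. Bazinet et al. [9] measure disagreement with a surrogate on unlabeled data. Theorem 1 combines this kind of decomposition with the partition argument of Xu and Mannor [10], and its ingredients are standard. Our main new step is Theorem 2.

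**Mixup and Robustness.** The Taylor comparison in [1] comes from Zhang et al. [11]. Park et al. [12] derive approximate losses for Dirichlet mixtures of several inputs, and Zou et al. [13] expand the mixup loss in higher directional derivatives. These expansions do not bound the exact adversarial loss at a given radius.

**Extrapolation.** Kalavasis et al. [14] transfer errors of low-degree polynomials between distributions. In Euclidean space they need densities, which mixtures of $q\le d$ points from a finite sample do not have. Hölder stability of analytic continuation in one variable is classical; see [15, 16]. We borrow from that literature the use of conformal maps and of truncation at a degree logarithmic in the error. To our knowledge, the reduction from mixup to one variable (Lemma A.2) and the resulting transfer law are new.

## 3 Setup

The sample $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $P$ on $[0,1]^d\times\{1,\dots,K\}$. We also write $\mathcal D$ for the empirical distribution of its inputs. A classifier is a continuous map $f:\mathbb R^d\to\mathbb R^K$, and $p_f=\operatorname{softmax}(f/\gamma)$.

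The teacher is $f^T=g\circ h^T$, with probabilities $p_T$. The feature extractor $h^T$ is fixed before $\mathcal D$ is drawn, and the head $g$ ranges over a class $\mathcal G$. We make the usual measurability assumptions on suprema.

**Adversarial Losses.** The robust test error is

$$R_\epsilon(f)=P\Big(\exists\,\|\delta\|_\infty\le\epsilon:\ f(x+\delta)_y\le\max_{k\ne y}f(x+\delta)_k\Big).$$

As in [1], put $\tilde L(f;x,y)=\max_{\|\delta\|_\infty\le\epsilon}(1-p_f(x+\delta)_y)$, and let $\tilde{\mathcal L}(f,\mathcal D)$ be its sample mean. Let $\Psi_T=\{\tilde L(g\circ h^T;\cdot,\cdot):g\in\mathcal G\}$, with empirical Rademacher complexity $\mathfrak R(\Psi_T)$.

For a margin $\mu\in(0,\frac12]$, let $\psi_\mu(u)$ be $(u-\frac12+\mu)/\mu$ clipped to $[0,1]$, and set

$$\tilde{\mathcal L}_\mu(f^T,\mathcal D)=\frac1n\sum_{i=1}^n\psi_\mu\big(\tilde L(f^T;x_i,y_i)\big).$$

This is at most the fraction of training points where an attack can push the teacher's probability of the true class below $\frac12+\mu$. For a distribution $Q$ on $[0,1]^d$, the adversarial distillation loss is

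$$\tilde{\mathcal L}^{\epsilon}_{dis}(Q)=\mathbb E_{x\sim Q}\,\Delta_\epsilon(x),\qquad \Delta_\epsilon(x)=\max_{\|\delta\|_\infty\le\epsilon}\|p_f(x+\delta)-p_T(x+\delta)\|_\infty .$$

**Mixup of Order $q$.** Let $Q,Q'$ be distributions on $[0,1]^d$ and let $q\ge2$. Draw independently an anchor $X_0\sim Q$, partners $X_1,\dots,X_{q-1}\sim Q'$, and weights $(\lambda_0,\dots,\lambda_{q-1})$ uniform on the simplex. Let $\mathrm{Mix}_q(Q,Q')$ be the law of $Z=\sum_i\lambda_iX_i$, and put

$$\mathcal L^q_{mix}(Q,Q')=\mathbb E\,\mathrm{KL}\big(p_T(Z)\,\|\,p_f(Z)\big).$$

For $q=2$ and $Q=Q'=\mathcal D$, this is the KL term of MixACM in its CIFAR setting, up to a factor $\gamma^2$.

If $Q'$ has covariance $\Sigma$, define

$$\kappa(Q')=\max_{\|v\|_\infty\le1}\sqrt{v^\top\Sigma^{-1}v},$$

with $\kappa=\infty$ when $\Sigma$ is singular. We have $2\sqrt d\le\kappa\le\sqrt{d/\lambda_{\min}(\Sigma)}$. For the lower bound, average over sign vectors to get $\kappa^2\ge\operatorname{tr}\Sigma^{-1}\ge d^2/\operatorname{tr}\Sigma\ge4d$.

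**Regular Pairs.** Let $\tau\in(0,1]$ and $M>0$. The pair $(f,f^T)$ is *$(\tau,M)$-regular* if every coordinate of $p_f-p_T$ extends holomorphically, with modulus at most $M$, to the tube

$$\Omega_\tau=\{z\in\mathbb C^d:\|\operatorname{Im}z\|_\infty<\tau\}.$$

Any two feedforward or residual networks with Swish, GELU, softplus, sigmoid or tanh units form a $(\tau,3)$-regular pair. Lemma A.3 gives $\tau$ explicitly in terms of the weights and the temperature. This includes the Swish networks used in [1].

## 4 Analysis: How Much Robustness Does Mixup Transfer?

We first bound the robust test error by an adversarial distillation loss, and then bound that loss by the mixup loss. We next show that the second bound is sharp and discuss what it means for training. All proofs are in the supplementary material.

### 4.1 Theoretical Analysis

**Robustness Transfer.** Fix in advance a measurable partition of the input support into $N$ cells of $\ell_\infty$-diameter at most $s$. The choice $N=1$, $s=1$ is always available. For $\beta\in(0,1)$, write

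$$\Gamma_n=\frac2\mu\,\mathfrak R(\Psi_T)+\frac12\sqrt{\frac{N-1}{n}}+4\sqrt{\frac{\log(3/\beta)}{2n}} .$$

**Theorem 1.** *Fix $\epsilon$, $\gamma$, $\mu$ and the partition. With probability at least $1-\beta$, every classifier $f$ and every $g\in\mathcal G$ satisfy*

$$R_\epsilon(f)\le\tilde{\mathcal L}_\mu(f^T,\mathcal D)+\frac1\mu\,\tilde{\mathcal L}^{\epsilon+s}_{dis}(\mathcal D)+\Gamma_n. \tag{2}$$

To compare with (1), take $\mu=\frac12$. Then $\tilde{\mathcal L}_{1/2}(f^T,\mathcal D)\le2\tilde{\mathcal L}(f,\mathcal D)+2\tilde{\mathcal L}^\epsilon_{dis}(\mathcal D)$. The map from logits to probabilities is $\frac1{2\gamma}$-Lipschitz in $\ell_\infty$. So (2) gives (1) with $2/\gamma$ in place of $8/\gamma$, after two corrections: the distillation radius becomes $\epsilon+s$, and the partition term is added.

**From Mixup to Adversarial Perturbations.** The next theorem removes the maximization from the distillation loss. It is deterministic, so it applies to empirical and population distributions alike.

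**Theorem 2.** *Let $(f,f^T)$ be $(\tau,M)$-regular, let $q\ge2$, and suppose $\kappa=\kappa(Q')<\infty$. For any $\epsilon>0$ and $\xi\in(0,1)$, put*

$$\rho_\epsilon=\tanh\frac{\pi\epsilon}{4\tau},\qquad \theta_\epsilon=\min\Big\{1,\frac{\log(1/\rho_\epsilon)}{\log(4\kappa)}\Big\},\qquad \mathcal E=\Big(\frac{160}{\xi^3\sqrt\tau}\Big)^{q-1}\Big(\frac{\mathcal L^q_{mix}(Q,Q')}{M^2}\Big)^{\frac{1-\xi}2}.$$

*Then, for every integer $0\le k\le q$,*

$$\tilde{\mathcal L}^\epsilon_{dis}(Q)\le M\Big(\rho_\epsilon^{\,k}+2\,\mathcal E\sum_{j=0}^{k-1}(2\kappa\rho_\epsilon)^j\Big). \tag{3}$$

*Consequently,*

$$\tilde{\mathcal L}^\epsilon_{dis}(Q)\le M\big(\rho_\epsilon^{\,q}+5\,\mathcal E^{\theta_\epsilon}\big). \tag{4}$$

Since $\tilde{\mathcal L}(f,\mathcal D)\le\tilde{\mathcal L}(f^T,\mathcal D)+\tilde{\mathcal L}^\epsilon_{dis}(\mathcal D)$, this also bounds the student's exact adversarial training loss. Note that $\rho_\epsilon<1$ for every $\epsilon$. The theorem therefore covers radii at which the Taylor series of the network diverges.

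Combining the two theorems gives our main result.

**Theorem 3.** *Fix $\epsilon$, $\gamma$, $\mu$ and the partition. With probability at least $1-\beta$, the following holds simultaneously for all $q,\xi,\tau,M$, all $Q'$ with $\kappa=\kappa(Q')<\infty$, all $g\in\mathcal G$, and all $f$ such that $(f,f^T)$ is $(\tau,M)$-regular:*

$$R_\epsilon(f)\le\tilde{\mathcal L}_\mu(f^T,\mathcal D)+\frac M\mu\Big(\rho_{\epsilon+s}^{\,q}+5\,\mathcal E^{\theta_{\epsilon+s}}\Big)+\Gamma_n. \tag{5}$$

*Here $\mathcal E$ is computed from $\mathcal L^q_{mix}(\mathcal D,Q')$, and $Q'$ may be $\mathcal D$ itself.*

*Moreover, take $N=s=1$. For every $\alpha>0$ there are $q$ and $c>0$, depending only on $(\tau,M,\epsilon,\mu,\alpha)$, such that on the same event $\mathcal L^q_{mix}(\mathcal D,Q')\le c\,\kappa^{-2q}$ implies*

$$R_\epsilon(f)\le\tilde{\mathcal L}_\mu(f^T,\mathcal D)+\frac2\mu\,\mathfrak R(\Psi_T)+4\sqrt{\frac{\log(3/\beta)}{2n}}+\alpha. \tag{6}$$

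Apart from $\alpha$, the right side of (6) is the teacher's own margin bound. When $\kappa$ is polynomial in $d$, the student inherits this bound from an inverse-polynomial training loss. The required mixing order does not depend on $d$, $n$ or $K$. The student's architecture enters only through $\tau$ and $M$.

### 4.2 Limits of Robustness Transfer

**The Exact Rate.** Fix $K=2$, $\tau\in(0,1]$, $M\in(0,\frac18]$ and $\epsilon>0$, and write $\rho=\rho_\epsilon$. Suppose distillation is performed on inputs from a distribution $\nu$. The largest adversarial gap compatible with a KL loss of $\eta$ is

$$\mathcal W(Q,\nu,\eta)=\sup\Big\{\tilde{\mathcal L}^\epsilon_{dis}(Q):\ (f,f^T)\text{ is }(\tau,M)\text{-regular},\ \ \mathbb E_\nu\mathrm{KL}(p_T\|p_f)\le\eta\Big\}.$$

**Theorem 4.**

*(a) For every $Q$, every distribution $\nu$ on $[-2,2]^d$ and every integer $k\ge1$,*

$$\mathcal W\Big(Q,\nu,\big(\tfrac{3k}{\tau^2d}\big)^k\Big)\ge M\rho^k .$$

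*(b) Fix $q\ge2$ and a non-integer $a\in(0,q)$. For any distributions $Q_d,Q'_d$ on $[0,1]^d$ with $\kappa(Q'_d)\le d^{1/2+o(1)}$,*

$$\lim_{d\to\infty}\mathcal W\big(Q_d,\mathrm{Mix}_q(Q_d,Q_d'),d^{-a}\big)=M\rho^{\lceil a\rceil}.$$

*(c) For every $d>q$ there is a finitely supported $Q$ with $\kappa(Q)^2\le4d+(q+2)^3$ and*

$$\mathcal W\big(Q,\mathrm{Mix}_q(Q,Q),0\big)\ge0.4\,M\rho^q .$$

*(d) For every $Q$ with $\kappa=\kappa(Q)<\infty$ and every $q$,*

$$\mathcal W\big(Q,\mathrm{Mix}_q(Q,Q),(\tau\kappa)^{-2}\big)\ge M\rho .$$

By (b), each factor of $d$ gained in the KL loss removes exactly one factor of $\rho$ from the adversarial gap, up to order $q$. By (a), no input distribution on $[-2,2]^d$ chosen before the student has a smaller limit. This includes bounded noise, CutMix and adversarial examples of the teacher. Part (c) shows that the term $M\rho^q$ in (4) is sharp up to an absolute constant. Part (d) shows that the dependence on $\kappa$ is needed for every nondegenerate data set.

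The gap in (a) can cause misclassification. For even $k$, the construction gives a teacher with robust error $0$ and a student with robust error $1$.

**ReLU Students.** The next proposition explains why (1) needs a correction and why Theorem 2 needs a smoothness assumption.

**Proposition 5.**

*(a) For every $n\ge2$ there are a distribution, a teacher and a class $\mathcal G$ with the following property. For every sample of size $n$, some ReLU student has test error at least $1-1/n$, while the expression (1) is $O(n^{-1/2})$.*

*(b) Let $K=2$ and $n<\frac12e^{\epsilon^2d/18}$. For every sample and every teacher, adding two ReLU units to the teacher's logits gives a student with $\mathcal L^q_{mix}(\mathcal D,\mathcal D)=0$ for all $q$ that misclassifies an $\epsilon$-perturbation of every training point.*

### 4.3 Consequences for Algorithmic Design

**Mixing Order.** On well-conditioned data, pairwise mixup can reduce the worst-case gap to order $M\rho^2$. Theorem 4(c) shows that further training cannot guarantee more. Mixing more inputs lowers this floor geometrically.

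**Choice of Partners.** If the data are ill-conditioned, let each partner be a training input or a uniform point of $\{0,1\}^d$, with equal probability. Then $\Sigma\succeq I/8$, so $\kappa\le\sqrt{8d}$. With this choice, Theorems 3 and 4(b) apply to every data distribution.

**Mixing Weights.** For $b\le1$, the $\mathrm{Dirichlet}(b,\dots,b)$ density is at least $\Gamma(qb)/((q-1)!\,\Gamma(b)^q)$ times the uniform density. Our upper bounds therefore also hold for these weights, after dividing the mixup loss by this constant.

## 5 Conclusion

We bounded the robust test error of an analytic student by the teacher's margin bound plus a function of the mixup KL loss. We also identified the exact high-dimensional rate of transfer.

The results have limitations. Sharpness is proved for the transfer step over all regular pairs. It is not proved for a fixed architecture or for the radius enlargement $s$. The value of $\tau$ obtained from weight norms can be tiny for a deep trained network, so we claim no numerical certificate for the models in [1]. We also analyze only output matching, and leave the additional benefit of matching channel maps open.

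# Supplementary Material

## A Theoretical Results

We prove the results of Section 4 in order, and then verify regularity for standard networks.

### A.1 Proof of Theorem 1

If $f$ errs at $x+\delta$, then $p_f(x+\delta)_y\le\frac12$, and hence $\tilde L(f^T;x,y)\ge\frac12-\Delta_\epsilon(x)$. Put $U(x)=\min\{1,\Delta_\epsilon(x)/\mu\}$. At such a point, $\psi_\mu(\tilde L(f^T;x,y))+U(x)\ge1$. Therefore

$$R_\epsilon(f)\le\mathbb E\,\psi_\mu\big(\tilde L(f^T;x,y)\big)+\mathbb E\,U(x). \tag{7}$$

For the first term we use two standard facts [17, Theorem 3.3 and Lemma 5.7]. For a fixed class of $[0,1]$-valued functions, with probability at least $1-\beta'$, every mean exceeds the corresponding sample mean by at most $2\mathfrak R+3\sqrt{\log(2/\beta')/(2n)}$. Composing with a $\frac1\mu$-Lipschitz function multiplies $\mathfrak R$ by at most $\frac1\mu$. With $\beta'=2\beta/3$, we get for all $g\in\mathcal G$

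$$\mathbb E\,\psi_\mu\big(\tilde L(f^T;x,y)\big)\le\tilde{\mathcal L}_\mu(f^T,\mathcal D)+\frac2\mu\mathfrak R(\Psi_T)+3\sqrt{\frac{\log(3/\beta)}{2n}}. \tag{8}$$

For the second term, let $P_j$ and $\hat P_j$ be the true and empirical masses of cell $j$. Let $u_j\in[0,1]$ be the supremum of $U$ on that cell. If $x$ and $x_i$ share a cell, the $\epsilon$-ball at $x$ lies in the $(\epsilon+s)$-ball at $x_i$. Thus $u_j\le\Delta_{\epsilon+s}(x_i)/\mu$ for every $x_i$ in cell $j$, and

$$\mathbb E\,U\le\sum_j\hat P_ju_j+\sum_j(P_j-\hat P_j)_+\le\frac1\mu\tilde{\mathcal L}^{\epsilon+s}_{dis}(\mathcal D)+Y,\qquad Y=\frac12\sum_j|P_j-\hat P_j|. \tag{9}$$

The variable $Y$ does not depend on $f$ or $g$. By Cauchy–Schwarz,

$$\mathbb EY\le\frac12\sum_j\sqrt{\frac{P_j(1-P_j)}n}\le\frac12\sqrt{\frac{N-1}n}.$$

Changing one sample point changes $Y$ by at most $1/n$. McDiarmid's inequality gives $Y\le\mathbb EY+\sqrt{\log(3/\beta)/(2n)}$ with probability at least $1-\beta/3$. A union bound and (7)–(9) give (2). ∎

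### A.2 Proof of Theorem 2

The first lemma recovers the value of a holomorphic function at the end of an interval from a weighted mean square on that interval.

**Lemma A.1.** *Let $G$ be holomorphic on the unit disc with $|G|\le1$. Let $p\ge1$ be an integer, let $\omega\ge0$, and suppose $\int_0^1|G(t/2)|^2\,p\,t^{p-1}dt\le\omega^2$. Then, for every $\xi\in(0,1)$,*

$$|G(0)|\le4\,(2/\xi)^p\,\omega^{1-\xi}.$$

**Proof.** The cases $\omega=0$ and $\omega\ge1$ are immediate. Otherwise let $J=\lceil\log_2(1/\omega)\rceil$, so that $2^{-J}\le\omega$ and $2^J\le2/\omega$.

Let $G_J$ be the Taylor polynomial of degree $J$ of $t\mapsto G(t/2)$. The Taylor coefficients of $G$ have modulus at most $1$, so $|G(t/2)-G_J(t)|\le2^{-J}$ on $[0,1]$. Hence $G_J$ has $L^2$ norm at most $2\omega$ under the probability measure $p\,t^{p-1}dt$.

We use the Müntz distance formula [18, Section 4.2]. For distinct $c_0,\dots,c_J>-\frac12$, the $L^2[0,1]$ distance from $t^{c_0}$ to the span of $t^{c_1},\dots,t^{c_J}$ is

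$$\frac1{\sqrt{2c_0+1}}\prod_{j=1}^J\frac{|c_j-c_0|}{c_j+c_0+1}.$$

For $c_j=j+(p-1)/2$, this equals $p^{-1/2}\binom{J+p}{p}^{-1}$. It follows that $|G(0)|=|G_J(0)|\le2\omega\binom{J+p}{p}$.

The binomial theorem gives $\binom{J+p}{p}u^J(1-u)^p\le1$ for $u\in(0,1)$. Take $u=2^{-\xi}$ and use $1-2^{-\xi}\ge\xi/2$. Then

$$\binom{J+p}{p}\le2^{\xi J}(2/\xi)^p\le2\,\omega^{-\xi}(2/\xi)^p,$$

which proves the lemma. ∎

The second lemma shows that $m$ partners control the derivatives up to order $m$ in every direction. Write $A=160/(\xi^3\sqrt\tau)$.

**Lemma A.2.** *Let $r$ be holomorphic on $\Omega_\tau$ with $|r|\le1$. Fix $x\in[0,1]^d$, and let $Z$ be the mixture of the anchor $x$ with $m=q-1$ partners from $Q'$. Put $\eta^2=\mathbb E|r(Z)|^2$. For $v\in\mathbb R^d$ with $\|v\|_\infty\le1$, let*

$$a_k=\frac{\tau^k}{k!}\,D^kr(x)[v,\dots,v].$$

*Then $|a_k|\le A^m\eta^{1-\xi}\kappa^k$ for $0\le k\le m$.*

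**Proof.** Let $\bar x$ be the mean of $Q'$. Define the linear regression weight $\chi(z)=v^\top\Sigma^{-1}(z-\bar x)$. For $X\sim Q'$,

$$\mathbb E\chi(X)=0,\qquad\mathbb E[\chi(X)(X-x)]=v,\qquad\mathbb E\chi(X)^2\le\kappa^2. \tag{10}$$

Put $\Pi=\kappa^{-k}\prod_{i=1}^k\chi(X_i)$. By independence, $\mathbb E\Pi^2\le1$.

The uniform weights can be written as $(1-S,Su_1,\dots,Su_m)$. Here $S$ has density $mt^{m-1}$ on $[0,1]$, and $u$ is independent of $S$ and uniform on the simplex with $m$ coordinates. Thus

$$Z=x+SV,\qquad V=\sum_{i=1}^mu_i(X_i-x),\qquad\|V\|_\infty\le1 .$$

Define

$$H(t)=\mathbb E\big[\Pi\;r(x+tV)\big],\qquad t\in\mathbb C,\ |t|<\tau.$$

The functions $t\mapsto r(x+tV)$ are holomorphic and bounded by $1$ on this disc. So $H$ is holomorphic, $|H|\le1$, and its Taylor coefficients can be computed under the expectation. Cauchy–Schwarz gives $|H(t)|^2\le\mathbb E|r(x+tV)|^2$. Therefore

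$$\int_0^{\tau/2}|H(t)|^2\,m\,t^{m-1}dt\le\eta^2. \tag{11}$$

The coefficient of $t^j$ in $H$ is $\mathbb E\big[\Pi\,D^jr(x)[V,\dots,V]\big]/j!$. Expand it multilinearly in the vectors $u_i(X_i-x)$. Any term that omits an index $i\le k$ vanishes, by independence and $\mathbb E\chi(X_i)=0$. So the coefficients with $j<k$ are zero.

For $j=k$, only the $k!$ terms that use each of $1,\dots,k$ exactly once remain. We have the Dirichlet moment $\mathbb E[u_1\cdots u_k]=(m-1)!/(m+k-1)!$. By (10), the coefficient of $t^k$ is

$$\kappa^{-k}\,\frac{(m-1)!}{(m+k-1)!}\,D^kr(x)[v,\dots,v].$$

Hence $G(\zeta)=\zeta^{-k}H(\tau\zeta)$ is holomorphic on the unit disc, $|G|\le1$ by the Schwarz lemma, and

$$a_k=\kappa^k\binom{m+k-1}{k}G(0).$$

Let $p=m+2k\le3m$. By (11) and a change of variable,

$$\int_0^1|G(t/2)|^2p\,t^{p-1}dt=4^kp\int_0^1|H(\tau t/2)|^2t^{m-1}dt\le4^k\,\frac pm\Big(\frac2\tau\Big)^m\eta^2\le3\Big(\frac8\tau\Big)^m\eta^2 .$$

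Also $\binom{m+k-1}{k}\le\binom{2m-1}{m}\le4^{m-1}$. Lemma A.1 now gives

$$|a_k|\le\kappa^k\,4^m\Big(\frac2\xi\Big)^{3m}\sqrt3\,\Big(\frac8\tau\Big)^{m/2}\eta^{1-\xi}\le A^m\eta^{1-\xi}\kappa^k,$$

because $32\sqrt{24}<160$. ∎

**Proof of (3).** Write $\rho=\rho_\epsilon$ and $m=q-1$. Fix an anchor $x$, a class $y$ and a perturbation $\delta=\epsilon v$ with $\|v\|_\infty\le1$. Let $r$ be the holomorphic extension of $(p_f-p_T)_y/M$.

Let $\mathcal L(x)$ be the mixup KL loss conditional on the anchor being $x$. Pinsker's inequality gives $\eta^2\le\mathcal L(x)/M^2$. By Lemma A.2,

$$|a_i|\le\mathcal E_x\,\kappa^i\quad(0\le i\le m),\qquad\text{where }\ \mathcal E_x=A^m\big(\mathcal L(x)/M^2\big)^{(1-\xi)/2}.$$

The map $\zeta\mapsto\frac{4\tau}\pi\operatorname{artanh}\zeta$ sends the unit disc onto the strip $|\operatorname{Im}t|<\tau$, and sends $\rho$ to $\epsilon$. So

$$F(\zeta)=r\Big(x+\frac{4\tau}{\pi}\operatorname{artanh}(\zeta)\,v\Big)=\sum_{j\ge0}b_j\zeta^j$$

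is holomorphic on the unit disc, with $|F|\le1$ and $F(\rho)=r(x+\delta)$.

Near zero, $F(\zeta)=\sum_ia_i(\frac4\pi\operatorname{artanh}\zeta)^i$, so $b_j$ involves only $a_0,\dots,a_j$. The coefficients of $\operatorname{artanh}\zeta$ are nonnegative and bounded by those of $\zeta/(1-\zeta)$. Put $c=4\kappa/\pi$, and write $[\zeta^j]$ for the coefficient of $\zeta^j$. For $j\le m$,

$$|b_j|\le\mathcal E_x\,[\zeta^j]\sum_{i\ge0}\Big(\frac{c\,\zeta}{1-\zeta}\Big)^i=\mathcal E_x\,[\zeta^j]\frac{1-\zeta}{1-(1+c)\zeta}\le\mathcal E_x(1+c)^j\le\mathcal E_x(2\kappa)^j.$$

The last step uses $\kappa\ge2$.

Let $k\le q$. The function $F-\sum_{j<k}b_j\zeta^j$ vanishes to order at least $k$ at zero and is bounded by $1+\sum_{j<k}|b_j|$. By the Schwarz lemma,

$$|F(\rho)|\le\sum_{j<k}|b_j|\rho^j+\rho^k\Big(1+\sum_{j<k}|b_j|\Big)\le\rho^k+2\,\mathcal E_x\sum_{j<k}(2\kappa\rho)^j.$$

The right side does not depend on $y$ or $\delta$, so it bounds $\Delta_\epsilon(x)/M$. Jensen's inequality gives $\mathbb E_{x\sim Q}\mathcal E_x\le\mathcal E$. Averaging over $x$ proves (3).

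**Proof of (4).** Write $\theta=\theta_\epsilon$, so that $0<\theta\le1$ and $(4\kappa)^\theta\rho\le1$. Let $k$ be the least integer in $\{0,\dots,q\}$ with $\mathcal E(4\kappa)^k>1$. If there is none, let $k=q$.

In the first case $\rho^k\le(4\kappa)^{-\theta k}\le\mathcal E^\theta$. So in both cases $\rho^k\le\rho^q+\mathcal E^\theta$. For $j<k$ we have $\mathcal E(4\kappa)^j\le1$, and hence

$$\mathcal E(2\kappa\rho)^j\le2^{-j}\big(\mathcal E(4\kappa)^j\big)^\theta\rho^j\le2^{-j}\mathcal E^\theta .$$

Substituting these bounds in (3) gives (4). ∎

### A.3 Proof of Theorem 3

On the event of Theorem 1, apply (4) with $Q=\mathcal D$ and radius $\epsilon+s$. Since (4) is deterministic, no further union bound is needed. This proves (5).

For (6), choose $q\ge2$ with $M\rho_{\epsilon+1}^q\le\mu\alpha/2$, and take $\xi=1/q$. If the mixup loss is at most $c\kappa^{-2q}$, then

$$\mathcal E\le A^{q-1}(c/M^2)^{\frac{q-1}{2q}}\,\kappa^{-(q-1)}.$$

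Apply (3) with $k=q$, using $\sum_{j<q}(2\kappa)^j\le2(2\kappa)^{q-1}$. This gives

$$\tilde{\mathcal L}^{\epsilon+1}_{dis}(\mathcal D)\le\frac{\mu\alpha}2+4M(2A)^{q-1}(c/M^2)^{\frac{q-1}{2q}}.$$

Choose $c>0$ so that the last term is at most $\mu\alpha/2$. Then (2) gives (6). ∎

### A.4 Proof of Theorem 4

All lower bounds use one construction. Let $r$ be holomorphic on $\Omega_\tau$, real on $\mathbb R^d$, and bounded by $1$. For $b\in[0,\frac18]$, set

$$p_T=\big(\tfrac12+b,\ \tfrac12-b\big),\qquad p_f=\big(\tfrac12+b-Mr,\ \tfrac12-b+Mr\big),$$

with logits $\gamma\log p_T$ and $\gamma\log p_f$. On $\mathbb R^d$ all these probabilities lie in $[\frac14,\frac34]$, and the pair is $(\tau,M)$-regular. Bounding KL by the $\chi^2$ divergence gives

$$\mathrm{KL}(p_T\|p_f)\le\tfrac{16}3M^2r^2\le r^2. \tag{12}$$

Let $\ell$ be a real affine function whose gradient $w$ has $\|w\|_1=1$. Since $|\tanh z|<1$ for $|\operatorname{Im}z|<\pi/4$, we may take $r=\tanh^k(\pi\ell/4\tau)$. At every $x$, one of the perturbations $\delta=\pm\epsilon\operatorname{sign}(w)$ gives $|\ell(x+\delta)|\ge\epsilon$. Together with (12), this shows

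$$\Delta_\epsilon(x)\ge M\rho^k\ \text{ for all }x,\qquad\mathbb E_\nu\mathrm{KL}(p_T\|p_f)\le\Big(\frac\pi{4\tau}\Big)^{2k}\mathbb E_\nu\ell^{2k}. \tag{13}$$

**(a)** Let $\ell(z)=w^\top z$, where $w$ has independent uniform entries $\pm1/d$. Comparison with Gaussian moments gives, for every $z\in[-2,2]^d$,

$$\mathbb E_w\,\ell(z)^{2k}\le(2k-1)!!\,(4/d)^k\le(4k/d)^k.$$

So some $w$ has $\mathbb E_\nu\ell^{2k}\le(4k/d)^k$. Since $\pi^2/4<3$, (13) proves (a).

If $k$ is even, take all labels equal to $1$ and $0<b<M\rho^k$. The teacher is then correct everywhere, while the student misclassifies a perturbation of every input.

**(b)** Let $k=\lceil a\rceil$, so that $k-1<a<k\le q$. For large $d$ we have $(3k/(\tau^2d))^k\le d^{-a}$. So (a) gives $\mathcal W\ge M\rho^k$.

For the upper bound, fix $\xi\in(0,1)$ with $a(1-\xi)>k-1$. Uniformly over the admissible pairs, the second term of (3) is at most

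$$d^{-a(1-\xi)/2+(k-1)/2+o(1)},$$

which tends to zero. Hence $\mathcal W\le M\rho^k+o(1)$.

**(c)** Let $Q$ be uniform on $\{0,e_1,\dots,e_{q+1}\}\times\{0,1\}^{d-q-1}$, where the $e_j$ are the standard basis of $\mathbb R^{q+1}$. Its inverse covariance is block diagonal, with blocks $(q+2)(I+\mathbf 1\mathbf 1^\top)$ and $4I$. So $\kappa^2\le(q+2)^3+4d$.

Take

$$r(z)=\prod_{j=1}^{q+1}\tanh\frac{\pi z_j}{4\tau}.$$

A mixture of $q$ support points has a zero among its first $q+1$ coordinates. Thus $r$ vanishes on all such mixtures, and the mixup loss is zero.

Now let $x$ have first block $e_j$ for some $j$. Since $\tau\le1$, we have $r(x+\epsilon\mathbf 1)\ge\tanh(\pi/4)\,\rho^q$. These points have mass $\frac{q+1}{q+2}\ge\frac34$, and $\frac34\tanh\frac\pi4>0.4$.

**(d)** Let $v$ attain the maximum defining $\kappa$. Then $\|\Sigma^{-1}v\|_1\ge v^\top\Sigma^{-1}v=\kappa^2$. So $w=\Sigma^{-1}v/\|\Sigma^{-1}v\|_1$ satisfies $w^\top\Sigma w\le\kappa^{-2}$.

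Take $\ell(z)=w^\top(z-\bar x)$, where $\bar x$ is the mean of $Q$. By convexity, $\mathbb E\,\ell(Z)^2\le w^\top\Sigma w$ for $Z\sim\mathrm{Mix}_q(Q,Q)$. Now apply (13) with $k=1$. ∎

### A.5 Proof of Proposition 5

**(a)** Let $d=\lceil2\log_2n\rceil$, $\epsilon=\frac18$ and $B=\gamma\log n$. Let $x$ be uniform on $[0,1]^d$, with $K=2$ and $y=1$ always. Take $h^T\equiv(B,0)$ and $\mathcal G=\{\mathrm{id}\}$, so that $\mathfrak R(\Psi_T)=0$.

Given the sample, put $u(x)=\min_i\|x-x_i\|_\infty$ and

$$f(x)=\Big(B-2B\min\big\{1,\,(u(x)/\epsilon-1)_+\big\},\ 0\Big).$$

This function is built from affine maps, maxima and minima, so it is a ReLU network. It equals the teacher on the $\epsilon$-ball of every training point. Its adversarial distillation loss is therefore zero, and its adversarial training loss is $1/(n+1)$. So (1) is $O(n^{-1/2})$ at any fixed confidence level.

However, $f$ is wrong whenever $u(x)\ge2\epsilon$. This event has probability at least $1-n(4\epsilon)^d\ge1-1/n$.

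**(b)** Let $w$ have independent uniform entries $\pm1/d$. Hoeffding's inequality gives

$$\Pr\big(|w^\top x_i|>\epsilon/3\big)\le2e^{-\epsilon^2d/18}.$$

By a union bound, some $w$ satisfies $|w^\top x_i|\le\epsilon/3$ for all $i$. The same bound then holds on the convex hull of the training inputs. Put

$$f(x)=f^T(x)+B\Big((w^\top x-\epsilon/3)_+,\ (-w^\top x-\epsilon/3)_+\Big).$$

The student equals the teacher on this hull, so all the mixup KL losses vanish.

At $x_i+\epsilon\operatorname{sign}(w)$, the first logit exceeds the teacher's by at least $B\epsilon/3$, and the second equals the teacher's. At $x_i-\epsilon\operatorname{sign}(w)$ the roles are exchanged. For large $B$, every training point can therefore be pushed into either class. ∎

### A.6 Regularity of Smooth Networks

**Lemma A.3.** *Let $f$ be a feedforward network with weight matrices $W_1,\dots,W_L$, arbitrary biases and a linear output layer. Suppose each hidden unit applies the identity, sigmoid, tanh, softplus, Swish or GELU. Put $\Lambda_l=2^{l-1}\prod_{j\le l}\|W_j\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum. If*

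$$\tau\Lambda_l\le\frac\pi4\quad(l<L)\qquad\text{and}\qquad\tau\Lambda_L\le\frac{\pi\gamma}4,$$

*then every coordinate of $p_f$ extends holomorphically to $\Omega_\tau$ with modulus at most $\sqrt2$. In particular, two networks satisfying these conditions for the same $\tau\le1$ form a $(\tau,3)$-regular pair.*

Identity units allow skip connections. Convolutions, average pooling and inference-time batch normalization are affine, so they are also covered.

**Proof.** We first show that each activation $\sigma$ is holomorphic, with $|\sigma'|\le2$, on the strip $|\operatorname{Im}z|<\pi/4$. Write $z=a+ib$. On this strip,

$$|z|\le\sqrt{1+a^2}\le\min\{\cosh a,\ e^{a^2/2}\}.$$

On the wider strip $|b|<\pi/2$, the sigmoid $\varsigma$ is holomorphic and satisfies

$$|\varsigma(z)|\le1,\qquad|\varsigma'(z)|=\frac1{2(\cosh a+\cos b)}\le\frac1{2\cosh a}.$$

The derivatives of sigmoid, tanh, softplus and Swish are $\varsigma'(z)$, $4\varsigma'(2z)$, $\varsigma(z)$ and $\varsigma(z)+z\varsigma'(z)$. For $|b|<\pi/4$, their moduli are at most $\frac12$, $2$, $1$ and $\frac32$.

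The derivative of GELU is $\Phi(z)+z\varphi(z)$, where $\Phi$ and $\varphi$ are the Gaussian distribution function and density. Put $C=e^{\pi^2/32}/\sqrt{2\pi}$. Then $|\varphi(z)|\le Ce^{-a^2/2}$, and integrating along a vertical segment gives $|\Phi(z)|\le1+\frac\pi4C$. So the derivative has modulus at most $1+(1+\frac\pi4)C<2$.

Each activation is real on $\mathbb R$, so $|\operatorname{Im}\sigma(z)|\le2|\operatorname{Im}z|$ on the strip. By induction, the preactivations of layer $l$ are holomorphic on $\Omega_\tau$, with imaginary parts at most $\Lambda_l\|\operatorname{Im}z\|_\infty$ in modulus. In particular, $|\operatorname{Im}f(z)_k/\gamma|<\pi/4$ for all $k$. Hence

$$\operatorname{Re}\sum_ke^{f(z)_k/\gamma}\ge\frac1{\sqrt2}\sum_k\big|e^{f(z)_k/\gamma}\big|.$$

The softmax denominator therefore does not vanish, and every coordinate of $p_f$ has modulus at most $\sqrt2$. ∎
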